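# AN OPTIMAL INERTIAL PROJECTION METHOD FOR QUASI-VARIATIONAL INEQUALITIES WITH NON-POTENTIAL OPERATORS IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

***Abstract*** – This paper determines how much acceleration is possible for a quasi-variational inequality whose operator is $\mu$-strongly monotone and $L$-Lipschitz continuous, and whose projections depend $\lambda$-Lipschitz continuously on the parameter of the feasible set. The answer is governed by the asymmetry $\omega$ of the operator, which in the smooth case bounds the skew part of its derivative. We find the sharp uniqueness threshold $\lambda_*(\mu,L,\omega)$. For every $\lambda<\lambda_*$, a restarted inertial projection method that knows $\mu,L,\omega$ reduces the distance to the solution by a factor $\varepsilon\le 1/2$ with

$$O\left(\frac{\sqrt{L(\mu+\omega)}}{\mu\,(1-\lambda/\lambda_*)}\,\log\frac1\varepsilon\right)$$

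operator evaluations and projections. No splitting of the operator is required. For $L\ge2\mu$ and in infinite dimension, no deterministic method improves this number of evaluations by more than an absolute constant factor, even if implicit projections are free.

*Keywords – Quasi-Variational Inequality; Inertial Methods; Strong Monotonicity; Non-Potential Operator; Oracle Complexity.*

## 1. INTRODUCTION

Variational inequalities describe equilibria in mechanics, economics and transportation [1]. When the constraints depend on the equilibrium itself, as in impulse control [2], one obtains a quasi-variational inequality (QVI). Its standard theory concerns a $\mu$-strongly monotone, $L$-Lipschitz operator $M$ and closed convex sets $K(x)$ whose projections are $\lambda$-Lipschitz in $x$. The basic example is the moving set $K(x)=k(x)+K_0$ with $k$ a $\lambda$-Lipschitz mapping.

Noor and Oettli [3] proved unique solvability for $\lambda+\sqrt{1-\mu^2/L^2}<1$. Nesterov and Scrimali [4] enlarged the range to $\lambda<\mu/L$ and gave a method whose cost is $L/(\mu-\lambda L)$ times logarithmic factors. For moving sets and gradient operators, Wachsmuth [5] obtained uniqueness for $\lambda<2\sqrt{\mu L}/(L+\mu)$. He showed that the last two thresholds are sharp, and remarked that his arguments can be combined for small perturbations of gradients. Extragradient and gradient projection methods are studied in [6, 7].

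Inertial methods for QVIs were considered by Shehu, Gibali and Sagratella [8]. Rather, Ahmad and Namgyal [9] then proposed the scheme

$$
\begin{aligned}
t^m&=s^m+\Theta_m(s^m-s^{m-1}),\\
s^{m+1}&=(1-\delta_m)t^m+\delta_mP_{K(t^m)}\Big[\tfrac{s^m+t^m}{2}-\rho M\big(\tfrac{s^m+t^m}{2}\big)\Big],
\end{aligned}
$$

where $\Theta_m$ is a truncation of a coefficient such as $(m-1)/(m+2)$, and studied its complexity. Their analysis treats the inertial term as an error, so the resulting bound shows no gain from it. Linear convergence of another inertial method was proved in [10] under the Noor–Oettli condition. These works leave open when inertia really speeds up the solution of a QVI, and by how much.

More is known for a fixed feasible set. For gradient operators, Nesterov's method [11] reduces the cost from $L/\mu$ to $\sqrt{L/\mu}$, and exactly optimal bounds are available [12, 13]. Chen, Lan and Ouyang [14] accelerate the sum of a gradient and a monotone operator when the two terms can be evaluated separately. Azizian et al. [15] obtain acceleration for affine problems, and locally for smooth ones, from the shape of the spectrum. Wang and Li [16] use the two-block structure of saddle problems. For equal moduli $\mu$ and coupling constant $\omega$, their cost is $\sqrt{L(\mu+\omega)}/\mu$ times logarithmic factors.

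Motivated by the complexity question in [9], we treat all strongly monotone Lipschitz operators, accessed only through their values. Each has an asymmetry $\omega\in[0,\sqrt{L^2-\mu^2}]$, and gradients have $\omega=0$. We prove the following.

* The sharp uniqueness threshold is an explicit number $\lambda_*$ of order $\mu/(\omega+\sqrt{\mu L})$. Its two extreme cases are the thresholds of [4] and [5].
* For $\lambda<\lambda_*$, an inertial method using $\mu,L,\omega$ reaches relative error $\varepsilon\le1/2$ with $O(\Gamma\log(1/\varepsilon))$ evaluations and projections, where
$$\Gamma=\frac{\sqrt{L(\mu+\omega)}}{\mu\,(1-\lambda/\lambda_*)}.\tag{1.1}$$
* If $L\ge2\mu$ and the space is infinite-dimensional, every deterministic method needs this many evaluations, up to an absolute constant.

Thus the full square-root acceleration survives while $\omega=O(\mu)$, and some acceleration survives whenever $\mu+\omega$ is small compared with $L$. To our knowledge, the upper bound for general nonlinear operators is new even for a fixed set.

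Section 2 contains definitions and two lemmas, and Section 3 presents the method. Its convergence is proved in Section 4. Section 5 gives the matching complexity bounds, and Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space of dimension at least two, and let $0<\mu<L$. For a nonempty closed convex set $C$, we write $P_C$ for the projection and $N_C(y)$ for the normal cone at $y\in C$. Let $M:H\to H$, and let $K:H\to2^H$ have nonempty closed convex values. The QVI is to find $x^*\in K(x^*)$ such that

$$\langle M(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in K(x^*).\tag{2.1}$$

Throughout we assume

$$\|P_{K(v)}(z)-P_{K(v')}(z)\|\le\lambda\|v-v'\|\quad\text{for all }v,v',z\in H.\tag{2.2}$$

**Definition (2.1).** The operator $M$ is $\mu$-strongly monotone and $L$-Lipschitz if, for all $x,y\in H$,

$$\langle M(x)-M(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|M(x)-M(y)\|\le L\|x-y\|.$$

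We denote by $\mathrm{VI}(G,C)$ problem (2.1) with operator $G$ and constant set $C$. It has a unique solution when $G$ is strongly monotone and Lipschitz [1].

**Definition (2.2).** Put $\Phi(x,y)=\int_0^1\langle M(x+t(y-x)),y-x\rangle\,dt$. The operator $M$ has *asymmetry at most* $\omega$ if

$$|\Phi(x,y)+\Phi(y,z)+\Phi(z,x)|\le2\omega\,\operatorname{area}(x,y,z)\tag{2.3}$$

for every triangle with vertices $x,y,z$. For $0\le\omega\le\sqrt{L^2-\mu^2}$, the class $\mathcal M(\mu,L,\omega)$ consists of the $\mu$-strongly monotone, $L$-Lipschitz operators satisfying (2.3).

For continuously differentiable $M$, Green's theorem shows that (2.3) is equivalent to $\|M'(x)-M'(x)^*\|\le2\omega$ for all $x$. Adding a gradient does not change the left side of (2.3). Smooth examples satisfying (2.3) include a gradient plus an $\omega$-Lipschitz mapping, and the equilibrium operator $x\mapsto\nabla_1f(x,x)$ when $\nabla_1f$ is $\omega$-Lipschitz in its second argument.

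The threshold $\lambda_*$ is defined by

$$\ell=L-\frac{\omega^2}{L+\mu},\qquad \tau=\frac{\mu}{\omega+\sqrt{\omega^2+\mu\ell}},\qquad \lambda_*=\frac{2\tau}{1+\tau^2}.\tag{2.4}$$

Then $\mu\le\ell\le L$ and $\ell\tau^2+2\omega\tau=\mu$. Since $\omega^2+\mu\ell\ge\mu L$, we have $\tau\le\sqrt{\mu/L}$. For $\omega=0$ we get $\lambda_*=2\sqrt{\mu L}/(L+\mu)$, and for $\omega=\sqrt{L^2-\mu^2}$ we get $\lambda_*=\mu/L$. We also set

$$q=\frac{\lambda}{\lambda_*},\qquad a=\mu-\omega\tau,\qquad b=\ell+\frac\omega\tau,\qquad h=\frac2{a+b},\qquad \nu=\frac{2ab}{a+b}.$$

The equation for $\tau$ gives $a=\tau^2b$ and $\mu/2\le a\le\mu$. Also $b\ge L$, because $\omega\tau\le L+\mu$. Consequently

$$h\nu=\lambda_*^2,\qquad \mu/2\le\nu\le2\mu.\tag{2.5}$$

**Lemma (2.1).** (i) Every $\mu$-strongly monotone, $L$-Lipschitz operator belongs to $\mathcal M(\mu,L,\sqrt{L^2-\mu^2})$.

(ii) If $M\in\mathcal M(\mu,L,\omega)$, $d=x-y$ and $F=M(x)-M(y)$, then

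$$2\langle F,d\rangle\ge h\|F\|^2+\nu\|d\|^2.\tag{2.6}$$

In particular, $\mathrm{Id}-hM$ is nonexpansive.

Proof. Let $E$ be a two-dimensional subspace and $y\in H$. The field $\xi\mapsto P_EM(y+\xi)$ on $E$ inherits strong monotonicity, Lipschitz continuity and any asymmetry bound from $M$. So do its convolutions with smooth compactly supported probability densities, which approximate it uniformly.

Let $J$ be a Jacobian matrix of such a smoothed field. Let $m\le l$ be the eigenvalues of its symmetric part and $w$ the norm of its skew part. For real $t$, the formula for the norm of a $2\times2$ matrix gives

$$\|J-t\,\mathrm{Id}\|=\sqrt{\big(\tfrac{m+l}2-t\big)^2+w^2}+\tfrac{l-m}2.$$

Hence, for $\alpha\le\beta$,

$$\big\|J-\tfrac{\alpha+\beta}2\mathrm{Id}\big\|\le\tfrac{\beta-\alpha}2\iff \alpha\le m,\quad l\le\beta,\quad w^2\le(m-\alpha)(\beta-l).\tag{2.7}$$

We know that $m\ge\mu$ and $\|J\|\le L$. Thus $l\le L$ and $w^2\le(m+L)(L-l)\le L^2-\mu^2$. Green's theorem and passage to the limit prove (i).

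In (ii) we also have $w\le\omega$. Since $(m-a)/(m+L)$ increases with $m$,

$$
\begin{aligned}
(m-a)(b-l)&\ge(m-a)(b-L)+\frac{m-a}{m+L}\,w^2\\
&\ge\Big(1-\frac{\omega\tau}{L+\mu}\Big)\omega^2+\frac{\omega\tau}{L+\mu}\,w^2\ \ge\ w^2.
\end{aligned}
$$

So (2.7) applies with $(\alpha,\beta)=(a,b)$. Choose $E$ containing $d$ and $F$, integrate along $[0,d]$, and pass to the limit. We obtain $\|F-\frac{a+b}2d\|\le\frac{b-a}2\|d\|$, which on squaring gives (2.6). Finally, (2.6) implies $\|d-hF\|^2\le(1-h\nu)\|d\|^2$. ∎

Call $(v,y,n)$ an *admissible triple* if $y\in K(v)$ and $n\in N_{K(v)}(y)$. To such a triple we attach

$$g=M(y)+n,\qquad p=y-\tfrac h2\big(M(y)-n\big).$$

For two triples, $\delta$ denotes the difference of corresponding quantities.

**Lemma (2.2).** Let $M\in\mathcal M(\mu,L,\omega)$. Any two admissible triples satisfy

$$2\langle\delta g,\delta p\rangle\ge\nu\big(\|\delta y\|^2-q^2\|\delta v\|^2\big),\tag{2.8}$$

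$$\|\delta p-\tfrac h2\delta g\|\le\|\delta y\|,\qquad \|\delta y\|^2\le\|\delta p+\tfrac h2\delta g\|^2+\lambda^2\|\delta v\|^2.\tag{2.9}$$

Proof. Let the triples be $(v,y,n)$ and $(v',y',n')$. We use projections with a large step (compare [4]). For $t>0$ we have $y'=P_{K(v')}(y'+tn')$. By (2.2), $P_{K(v)}(y'+tn')=y'+\xi_t$ with $\|\xi_t\|\le\lambda\|\delta v\|$. Then $n'-\xi_t/t\in N_{K(v)}(y'+\xi_t)$, and monotonicity of the normal cone gives

$$\langle\delta n+\xi_t/t,\ \delta y-\xi_t\rangle\ge0.$$

Letting $t\to\infty$, we get $\langle\delta n,\delta y\rangle\ge-\lambda\|\delta n\|\|\delta v\|$. Therefore

$$2\langle\delta n,\delta y\rangle+h\|\delta n\|^2\ge-\frac{\lambda^2}h\|\delta v\|^2=-q^2\nu\|\delta v\|^2.\tag{2.10}$$

With $F=M(y)-M(y')$, we have

$$2\langle\delta g,\delta p\rangle=2\langle F,\delta y\rangle-h\|F\|^2+2\langle\delta n,\delta y\rangle+h\|\delta n\|^2.$$

Thus (2.6) and (2.10) give (2.8). Since $p-\frac h2g=y-hM(y)$ and $p+\frac h2g=y+hn$, the inequalities (2.9) follow from Lemma (2.1) and (2.10), respectively. ∎

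## 3. Iterative Algorithm

The method has an inertial core, a procedure that turns a small distance into a small residual, and an outer iteration that moves the set. The core is Nesterov's scheme in the form of Auslender and Teboulle [17], applied here to an operator without a potential.

**Procedure A.** The input is a $\sigma$-strongly monotone, $\Lambda$-Lipschitz operator $G$, a nonempty closed convex set $C$, and a point $s_0\in H$. Put $w_0=s_0$ and $k=\lceil8\sqrt{\Lambda/\sigma}\,\rceil$. For $j=1,\dots,k$, compute

$$
\begin{aligned}
t_j&=\tfrac{j-1}{j+1}s_{j-1}+\tfrac2{j+1}w_{j-1},\\
w_j&=P_C\big(w_{j-1}-\tfrac{j}{4\Lambda}G(t_j)\big),\\
s_j&=\tfrac{j-1}{j+1}s_{j-1}+\tfrac2{j+1}w_j.
\end{aligned}
$$

Return $s_k$.

Note that $t_{j+1}=s_j+\frac{j-1}{j+2}(s_j-s_{j-1})$. This is the extrapolation of [9] without its truncation.

The next procedure adapts recursive, or accumulative, regularization from convex minimization [18, 19].

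**Procedure B.** The input is a $1$-strongly monotone, $\Lambda$-Lipschitz operator $G$ with $\Lambda>1$, a set $C$ as above, and a point $c_0\in H$. Let $I$ be the least integer with $4^I\ge\Lambda$.

1. Put $G_0=G$. Apply Procedure A to $G_0$ seven times in succession, starting at $c_0$. Call the result $c_1$.
2. For $i=1,\dots,I$, put $G_i(y)=G_{i-1}(y)+3\cdot4^{i-1}(y-c_i)$. Apply Procedure A to $G_i$ three times in succession, with constants $4^i$ and $\Lambda+4^i$, starting at $c_i$. Call the result $c_{i+1}$.
3. With $T=\mathrm{Id}-4^{-(I+1)}G_I$, return $y=P_C(Tc_{I+1})$ and $\tilde n=4^{I+1}(Tc_{I+1}-y)\in N_C(y)$.

**Iterative Algorithm 3.1.** Set

$$\eta=\frac1{7(\mu+\omega)},\qquad\gamma=\eta+\frac h2.$$

Choose $x^0\in H$, and put $y^{-1}=x^0$ and $z^0=x^0-hM(x^0)$.

Iterative step: for $m\ge0$, apply Procedure B with

$$G^m(y)=y-z^m+\eta M(y),\qquad \Lambda=1+\eta L,\qquad C=K(x^m),\qquad c_0=y^{m-1}.$$

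Denote its output by $(y^m,\tilde n^m)$, put $n^m=\tilde n^m/(\eta+h)$, and compute

$$z^{m+1}=z^m-\gamma\big(M(y^m)+n^m\big),\qquad x^{m+1}=\frac{x^m+y^m}2.\tag{3.1}$$

The update of $z^m$ is a hybrid proximal extragradient correction in the sense of Solodov and Svaiter [20]. We make it in the variable $p$ of Lemma (2.2), which allows the method to work up to the threshold. All projections are explicit, and $\lambda$ is not an input.

## 4. Main Result

We first show that inertia tolerates an asymmetry proportional to the modulus of strong monotonicity, whatever the condition number.

**Lemma (4.1).** In Procedure A, suppose that $G$ has asymmetry at most $\sigma/7$, and let $u$ solve $\mathrm{VI}(G,C)$. Then $\|s_k-u\|\le\frac12\|s_0-u\|$.

Proof. Define $\Phi$ using $G$, and put $\phi(y)=\Phi(u,y)$. We have $\Phi(y,x)=-\Phi(x,y)$ and

$$\tfrac\sigma2\|y-x\|^2\le\Phi(x,y)-\langle G(x),y-x\rangle\le\tfrac\Lambda2\|y-x\|^2.\tag{4.1}$$

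It follows that

$$\phi(y)\ge\tfrac\sigma2\|y-u\|^2\quad(y\in C),\qquad \phi(t)\le\langle G(t),t-u\rangle-\tfrac\sigma2\|t-u\|^2\quad(t\in H).\tag{4.2}$$

Let $\alpha_j=j/(4\Lambda)$ and $A_j=\sum_{i\le j}\alpha_i=j(j+1)/(8\Lambda)$. Since $\Lambda\ge\sigma$, the choice of $k$ gives $8\le\sigma A_k\le12$. The iteration satisfies

$$A_j(s_j-t_j)=\alpha_j(w_j-w_{j-1}),\qquad A_{j-1}(t_j-s_{j-1})=\alpha_j(w_{j-1}-t_j).\tag{4.3}$$

By (2.3), $\phi(s)-\phi(t_j)$ differs from $\Phi(t_j,s)$ by at most $\frac{2\sigma}7\operatorname{area}(u,t_j,s)$. From (4.3),

$$
\begin{aligned}
2A_j\operatorname{area}(u,t_j,s_j)&\le\alpha_j\|t_j-u\|\,\|w_j-w_{j-1}\|,\\
2A_{j-1}\operatorname{area}(u,t_j,s_{j-1})&=2\alpha_j\operatorname{area}(u,t_j,w_{j-1})\le\alpha_j\|t_j-u\|\,\|w_{j-1}-u\|.
\end{aligned}
$$

Using these bounds, (4.1)–(4.3), and $\Lambda\alpha_j^2/(2A_j)\le1/4$, we obtain

$$
\begin{aligned}
&A_j\phi(s_j)-A_{j-1}\phi(s_{j-1})\\
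&\quad=\alpha_j\phi(t_j)+A_j[\phi(s_j)-\phi(t_j)]-A_{j-1}[\phi(s_{j-1})-\phi(t_j)]\\
&\quad\le\alpha_j\langle G(t_j),w_j-u\rangle+\tfrac14\|w_j-w_{j-1}\|^2-\tfrac{\sigma\alpha_j}2\|t_j-u\|^2\\
&\qquad+\tfrac{\sigma\alpha_j}7\|t_j-u\|\big(\|w_j-w_{j-1}\|+\|w_{j-1}-u\|\big).
\end{aligned}
$$

By Young's inequality, the last two terms sum to at most

$$\tfrac{\sigma\alpha_j}{49}\big(\|w_j-w_{j-1}\|^2+\|w_{j-1}-u\|^2\big),$$

and $\sigma\alpha_j/49\le12/49<1/4$. The projection step gives

$$2\alpha_j\langle G(t_j),w_j-u\rangle\le\|w_{j-1}-u\|^2-\|w_j-u\|^2-\|w_j-w_{j-1}\|^2.$$

Put $U_j=A_j\phi(s_j)+\frac12\|w_j-u\|^2$. Its first term is nonnegative, since $A_0=0$ and $s_j\in C$ for $j\ge1$. The preceding estimates yield $U_j\le(1+2\sigma\alpha_j/49)U_{j-1}$. Therefore

$$4\|s_k-u\|^2\le U_k\le e^{24/49}U_0\le\|s_0-u\|^2.\qquad∎$$

**Lemma (4.2).** In Procedure B, suppose that $G$ has asymmetry at most $1/7$, and let $u_0$ solve $\mathrm{VI}(G,C)$. Then

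$$\|G(y)+\tilde n\|\le\tfrac18\|c_0-u_0\|.$$

The procedure uses $O(\sqrt\Lambda)$ evaluations and projections, with an absolute constant.

Proof. Each $G_i$ is $4^i$-strongly monotone and $(\Lambda+4^i)$-Lipschitz, with asymmetry at most $1/7$. Thus Lemma (4.1) applies to it.

Let $u_i$ solve $\mathrm{VI}(G_i,C)$, and put $d_i=\|c_i-u_{i-1}\|$. Adding the variational inequalities for $u_i$ and $u_{i-1}$, and using monotonicity of $G_{i-1}$, gives $\langle u_i-c_i,u_{i-1}-u_i\rangle\ge0$. Hence both $\|c_i-u_i\|$ and $\|u_i-u_{i-1}\|$ are at most $d_i$. By Lemma (4.1),

$$d_1\le2^{-7}\|c_0-u_0\|,\qquad d_{i+1}\le d_i/8\quad(1\le i\le I).$$

Since $G_I$ is $4^I$-strongly monotone and $2\cdot4^I$-Lipschitz, $T$ is nonexpansive. As $u_I=P_C(Tu_I)$, we get $\|y-u_I\|\le d_{I+1}$, and so

$$\|G_I(y)+\tilde n\|=4^{I+1}\|Tc_{I+1}-Ty\|\le2\cdot4^{I+1}d_{I+1}\le8d_1.$$

Moreover, $\|y-c_i\|\le d_i+\dots+d_{I+1}\le\frac87d_i$ for $1\le i\le I$. Therefore

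$$\|G(y)+\tilde n\|\le8d_1+\sum_{i=1}^I3\cdot4^{i-1}\cdot\tfrac87d_i\le15d_1\le\tfrac18\|c_0-u_0\|.$$

Finally, $\Lambda+4^i\le5\Lambda$ for $i\le I$. A run of Procedure A at stage $i$ thus takes at most $9\sqrt{5\Lambda}\,2^{-i}$ steps, and these bounds form a geometric series. ∎

**Theorem (4.1).** Let $M\in\mathcal M(\mu,L,\omega)$, and let (2.2) hold with $\lambda<\lambda_*$. Then QVI (2.1) has a unique solution $x^*$. The sequences $\{x^m\}$ and $\{y^m\}$ of Algorithm 3.1 converge strongly to $x^*$, and

$$\|y^m-x^*\|\le4\exp\Big(-\frac{\mu(1-q^2)\,m}{1344(\mu+\omega)}\Big)\|x^0-x^*\|.\tag{4.4}$$

Proof. Let $S(v)$ solve $\mathrm{VI}(M,K(v))$. The triple $(v,S(v),-M(S(v)))$ is admissible and has $g=0$. By (2.8), $S$ is a $q$-contraction. Its unique fixed point $x^*$ is the unique solution of (2.1). The corresponding triple has $p=z^*:=x^*-hM(x^*)$.

*A sensitivity estimate.* Put $\theta=\gamma\nu$. By (2.5),

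$$\frac{\mu}{14(\mu+\omega)}\le\theta\le\frac27+\frac12<1,\qquad \lambda^2\le h\nu\le2\theta.\tag{4.5}$$

To an admissible triple attach also

$$\pi=p+\gamma g=y+\eta M(y)+(\eta+h)n.$$

By (2.8), $\|\delta\pi\|^2\ge\|\delta p\|^2+\gamma^2\|\delta g\|^2-\theta\|\delta v\|^2$. Combining this with (2.9), (4.5) and $h/2\le\gamma$ gives

$$\|\delta y\|^2\le2\|\delta\pi\|^2+4\theta\|\delta v\|^2.\tag{4.6}$$

*The inner errors.* Let $e^m=G^m(y^m)+\tilde n^m$. The triple $(x^m,y^m,n^m)$ has $\pi=z^m+e^m$. The exact solution $\hat y^m$ of $\mathrm{VI}(G^m,K(x^m))$ belongs to a triple with $v=x^m$ and $\pi=z^m$. Since $G^m$ has asymmetry at most $\eta\omega\le1/7$, Lemma (4.2) gives $\|e^m\|\le\frac18\|y^{m-1}-\hat y^m\|$. Define

$$E_m=\|z^m-z^*\|^2+2\theta\|x^m-x^*\|^2,\qquad D_m=\|z^{m+1}-z^m\|^2+2\theta\|x^{m+1}-x^m\|^2.$$

Applying (4.6) to the triples of $y^m$ and $\hat y^{m+1}$, we get

$$\|e^{m+1}\|^2\le\tfrac1{64}\big(2\|z^{m+1}-z^m-e^m\|^2+4\theta\|x^{m+1}-x^m\|^2\big)\le\tfrac1{16}\big(D_m+\|e^m\|^2\big).\tag{4.7}$$

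*The energy inequality.* Write $p,g$ for the quantities attached to $(x^m,y^m,n^m)$. Then $z^m=p+\gamma g-e^m$ and $z^{m+1}=z^m-\gamma g$. By (2.8) and Young's inequality,

$$
\begin{aligned}
\|z^{m+1}-z^*\|^2&=\|z^m-z^*\|^2-2\gamma\langle g,p-z^*\rangle-\gamma^2\|g\|^2+2\gamma\langle g,e^m\rangle\\
&\le\|z^m-z^*\|^2-\theta\|y^m-x^*\|^2+\theta q^2\|x^m-x^*\|^2-\tfrac12\|z^{m+1}-z^m\|^2+2\|e^m\|^2.
\end{aligned}
$$

The midpoint rule in (3.1) gives

$$\|y^m-x^*\|^2=2\|x^{m+1}-x^*\|^2+2\|x^{m+1}-x^m\|^2-\|x^m-x^*\|^2.$$

Hence

$$E_{m+1}\le E_m-\theta(1-q^2)\|x^m-x^*\|^2-\tfrac12D_m+2\|e^m\|^2.\tag{4.8}$$

Put $V_m=E_m+4\|e^m\|^2$ and $W_m=\theta\|x^m-x^*\|^2+D_m+\|e^m\|^2$. Adding four times (4.7) to (4.8) yields

$$V_{m+1}\le V_m-\tfrac14(1-q^2)W_m.\tag{4.9}$$

*The linear rate.* We have $z^m-z^*=(p-\frac h2g-z^*)+(\gamma+\frac h2)g-e^m$. By the first inequality in (2.9) and by (3.1),

$$\|z^m-z^*\|\le\|x^m-x^*\|+2\|x^{m+1}-x^m\|+2\|z^{m+1}-z^m\|+\|e^m\|.$$

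The Cauchy–Schwarz inequality and $\theta\le1$ give $\theta\|z^m-z^*\|^2\le8W_m$, and therefore $\theta V_m\le12W_m$. By (4.9),

$$V_{m+1}\le\Big(1-\frac{\theta(1-q^2)}{48}\Big)V_m.\tag{4.10}$$

In particular, $x^m\to x^*$.

Let $R_0=\|x^0-x^*\|$. Lemma (2.1) gives $\|z^0-z^*\|\le R_0$, so $E_0\le3R_0^2$. By (4.6), $\|\hat y^0-x^*\|^2\le2E_0$. Thus $\|e^0\|\le(1+\sqrt6)R_0/8\le R_0/2$, and $V_0\le4R_0^2$. A last use of (4.6) gives

$$\|y^m-x^*\|^2\le2\|z^m+e^m-z^*\|^2+4\theta\|x^m-x^*\|^2\le4V_m.$$

Now (4.4) follows from (4.10) and (4.5). ∎

## 5. Complexity bound of the algorithm

Recall the number $\Gamma$ from (1.1). The constants $C_1,C_2$ below are absolute.

**Theorem (5.1).** Under the assumptions of Theorem (4.1), for $0<\varepsilon\le1/2$, Algorithm 3.1 reaches $\|y^m-x^*\|\le\varepsilon\|x^0-x^*\|$ after at most $C_1\Gamma\log(1/\varepsilon)$ evaluations of $M$ and projections.

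Proof. By (4.4), $O\big(\frac{\mu+\omega}{\mu(1-q)}\log\frac1\varepsilon\big)$ iterations suffice. Since $1+\eta L\le3L/(\mu+\omega)$, Lemma (4.2) bounds the cost of each by $O\big(\sqrt{L/(\mu+\omega)}\big)$. ∎

We now show that neither the range nor the order of this bound can be improved. A *deterministic method* chooses each evaluation point of $M$, and its output, as an arbitrary function of the previous answers. It knows $\mu,L,\omega$ and the whole mapping $K$. In particular, it may solve implicit equations $x=P_{K(x)}(z)$ at no cost.

**Theorem (5.2).** Let $0<\mu<L$ and $0\le\omega\le\sqrt{L^2-\mu^2}$.

(i) If $\lambda\ge\lambda_*$, there are a linear $M\in\mathcal M(\mu,L,\omega)$ on $\mathbb R^2$ and a moving set satisfying (2.2) for which (2.1) has infinitely many solutions.

(ii) Let $H$ be infinite-dimensional, $L\ge2\mu$ and $0\le\lambda<\lambda_*$. There is a moving set satisfying (2.2) with the following property. For every deterministic method making $N$ evaluations, there is an affine $M\in\mathcal M(\mu,L,\omega)$ whose solution $x^*$ is nonzero and for which the output $\hat x$ satisfies

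$$\|\hat x-x^*\|\ge e^{-C_2N/\Gamma}\|x^*\|.$$

Thus, from $x^0=0$, relative error $\varepsilon$ requires at least $C_2^{-1}\Gamma\log(1/\varepsilon)$ evaluations.

Proof. Put $c=(\ell+\mu)/2$ and $r=(\ell-\mu)/2$. By (2.4), $\sqrt{c^2+\omega^2}+r=L$. If $\mathcal A$ is skew-adjoint with $\|\mathcal A\|\le\omega$, then $\|c\,\mathrm{Id}+\mathcal A\|\le\sqrt{c^2+\omega^2}$. Hence, for any such $\mathcal A$ and any self-adjoint $\mathcal S$ with $\|\mathcal S\|\le r$,

$$c\,\mathrm{Id}+\mathcal S+\mathcal A\in\mathcal M(\mu,L,\omega).\tag{5.1}$$

The function

$$\Delta(\lambda)=c\sqrt{1-\lambda^2}-\omega\lambda-r$$

is concave and strictly decreasing on $[0,1]$, with $\Delta(0)=\mu$. Also $\Delta(\lambda_*)=0$, because $(1+\tau^2)\Delta(\lambda_*)=\mu-2\omega\tau-\ell\tau^2$.

*Step 1: the moving set.* Let $\lambda\le\lambda_*$ and identify $H$ with $H_0\times H_0$. Put $\beta_\pm=\sqrt{(1\pm\lambda)/2}$ and

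$$K(v)=\{(x_1,x_2):\ \beta_+x_1-\beta_-x_2=\lambda(\beta_+v_1+\beta_-v_2)\}.$$

These sets are translates of one closed subspace, whose orthogonal complement is $\{(\beta_+\xi,-\beta_-\xi):\xi\in H_0\}$. The projections onto $K(v)$ and $K(v')$ differ by a vector of norm $\lambda\|\beta_+(v_1-v_1')+\beta_-(v_2-v_2')\|$. So (2.2) holds.

Every point $x=(\beta_+\xi,\beta_-\xi)$ lies in $K(x)$. It solves (2.1) exactly when

$$\beta_-M(x)_1+\beta_+M(x)_2=0.\tag{5.2}$$

Take $H_0=\mathbb R$, $\lambda=\lambda_*$ and

$$M=\begin{pmatrix}c&\omega-r\\-\omega-r&c\end{pmatrix}.$$

This operator has the form (5.1), and the left side of (5.2) is $\Delta(\lambda_*)\xi=0$ for every $\xi$. Since (2.2) remains true when its constant is increased, (i) follows.

*Step 2: a family of operators.* Assume from now on the hypotheses of (ii), and write $\Delta=\Delta(\lambda)>0$. Let $(e_j)_{j\ge0}$ be an orthonormal sequence in $H_0$, to be chosen in Step 5.

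For $f(z)=\sum_{k\ge-1}\hat f(k)z^k$ with real, absolutely summable coefficients, define the Toeplitz operator

$$T_fe_j=\sum_{i=0}^{j+1}\hat f(j-i)e_i,$$

and let $T_f$ vanish on the orthogonal complement of the $e_j$. For $0<\rho<1$ and $\xi_\rho=\sum_j\rho^je_j$, we have

$$T_f\xi_\rho=f(\rho)\xi_\rho-\rho^{-1}\hat f(-1)e_0.\tag{5.3}$$

Suppose that two such functions satisfy

$$f_1(1)=\omega-r,\qquad f_2(1)=-\omega-r,\qquad |f_1+\overline{f_2}|\le2r,\quad |f_1-\overline{f_2}|\le2\omega\quad\text{on }|z|=1.\tag{5.4}$$

Define

$$M(x_1,x_2)=\big(cx_1+T_{f_1}x_2+\beta_-\rho^{-1}\hat f_1(-1)e_0,\ \ cx_2+T_{f_2}x_1+\beta_+\rho^{-1}\hat f_2(-1)e_0\big).\tag{5.5}$$

The operators $T_{f_1}\pm T_{f_2}^*$ are compressions of multiplication by $f_1\pm\overline{f_2}$ on the unit circle. Their norms are therefore at most $2r$ and $2\omega$. So the linear part of $M$ has the form (5.1), and $M\in\mathcal M(\mu,L,\omega)$.

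By (5.3), at $x^*=(\beta_+\xi_\rho,\beta_-\xi_\rho)$ the left side of (5.2) equals $\chi(\rho)\xi_\rho$, where

$$\chi(\rho)=c\sqrt{1-\lambda^2}+\tfrac{1-\lambda}2f_1(\rho)+\tfrac{1+\lambda}2f_2(\rho),\qquad \chi(1)=\Delta.$$

Thus $x^*$ is the unique solution whenever $\chi(\rho)=0$. We seek such a zero close to $1$.

*Step 3: two choices of $f_1,f_2$.* The first choice is

$$f_1(z)=(\omega-r)z,\qquad f_2(z)=-(\omega+r)/z.$$

It satisfies (5.4). For $s>0$,

$$\Delta-\chi(e^{-s})=(r+\lambda\omega)(\cosh s-1)+(\omega+\lambda r)\sinh s\ge\tfrac12rs^2+(\omega+\lambda r)s.\tag{5.6}$$

The second choice applies when $0<\omega\le r$. Put $t=\omega/r$, $k=1/(6\sqrt t)$, and

$$R(z)=\frac1{1+k(1-z)},\qquad Q(z)=\frac{2-z-z^{-1}}4,\qquad f_2=-\omega-r+rQ,\qquad f_1=f_2+2\omega R.$$

The pole of $R$ lies outside the closed unit disc, so $f_1,f_2$ have the required expansions. On the unit circle, $Q\in[0,1]$, $|1-z|^2=4Q$ and $\operatorname{Re}(1-z)=2Q$. Hence

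$$|R|\le1,\qquad \operatorname{Re}(1-R)\le(2k+4k^2)Q,\qquad |1-R|^2\le4k^2Q.$$

Since $f_2$ is real on the circle, $|f_1-\overline{f_2}|=2\omega|R|\le2\omega$. Moreover,

$$\Big|\frac{f_1+\overline{f_2}}{2r}\Big|^2=|1-Q+t(1-R)|^2\le1-Q+4Q\,(tk+2tk^2+t^2k^2)\le1,$$

because the last bracket is at most $\frac16+\frac1{18}+\frac1{36}=\frac14$. Thus (5.4) holds. We also have $\omega k(k+1)\le r/4$, so for $s>0$,

$$\Delta-\chi\Big(\frac1{1+s}\Big)=\frac{rs^2}{4(1+s)}+\frac{(1-\lambda)\omega ks}{1+(k+1)s}\ge(1-\lambda)\omega ks=\frac{1-\lambda}6\sqrt{r\omega}\,s.\tag{5.7}$$

For either choice, if the final expression in (5.6) or (5.7) is at least $\Delta$, then $\chi$ has a zero in $[e^{-s},1)$.

*Step 4: the size of $s$.* Since $L\ge2\mu$, we have $\lambda_*\le\sqrt8/3$. Therefore $\zeta:=\sqrt{1-\lambda_*^2}\ge1/3$ and $1-\lambda\ge1/20$. The equation $\Delta(\lambda_*)=0$ reads

$$\mu=c(1-\zeta)+\omega\lambda_*.\tag{5.8}$$

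By concavity and $\lambda_*^2/\zeta\le4(1-\zeta)$,

$$\Delta\le(1-q)\big(c\lambda_*^2/\zeta+\omega\lambda_*\big)\le4\mu(1-q).$$

Also $L\le c+\omega+r=\mu+2r+\omega$, so $\max\{r,\omega\}\ge L/6$. There are three cases.

(a) Suppose $\omega\ge r$. Then $\omega\ge L/6$. Use (5.6) with $s=\Delta/\omega$.

(b) Suppose $\mu/2\le\omega<r$. Then $r\omega\ge L(\mu+\omega)/18$. Use (5.7) with $s=120\Delta/\sqrt{r\omega}$.

(c) Suppose $\omega<\min\{r,\mu/2\}$. Then $r\ge L/6$, and (5.8) gives $L\lambda_*^2\ge\mu/2$. If $q\ge1/2$, then $\lambda r\ge\sqrt{\mu L}/17$, and we use (5.6) with $s=\Delta/(\lambda r)$. If $q<1/2$, use (5.6) with $s=\sqrt{2\mu/r}$, recalling that $\Delta\le\mu$.

In every case,

$$s\le C_2\frac{\mu(1-q)}{\sqrt{L(\mu+\omega)}}=\frac{C_2}\Gamma.$$

Fix the corresponding $f_1,f_2$ and a zero $\rho\in[e^{-s},1)$ of $\chi$. None of these depends on the sequence $(e_j)$.

*Step 5: choosing the sequence.* We use the resisting-oracle argument of Nemirovsky [21]. Number the evaluations $0,\dots,N-1$. When the method submits its $j$th point, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to both components of every point submitted so far, including this one.

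The components of the $j$th point will then be orthogonal to $e_i$ for all $i\ge j$. By the definition of $T_f$, the value (5.5) at that point is determined by $e_0,\dots,e_j$. We return this value.

After the output $\hat x$ is produced, choose the remaining $e_j$ orthogonal also to its two components. All answers agree with the resulting operator $M$, and $K$ does not depend on these choices. Finally,

$$\|\hat x-x^*\|^2\ge\sum_{j\ge N}\rho^{2j}=\rho^{2N}\|x^*\|^2\ge e^{-2C_2N/\Gamma}\|x^*\|^2.\qquad∎$$

**Remark (5.1).** Let $\kappa=L/\mu\ge2$. Up to absolute constants, the threshold and the optimal cost are as follows.

| Asymmetry $\omega$ | Threshold $\lambda_*$ | $(1-\lambda/\lambda_*)\,\Gamma$ |
|---|---|---|
| at most $\mu$ | $\kappa^{-1/2}$ | $\kappa^{1/2}$ |
| $\sqrt{\mu L}$ | $\kappa^{-1/2}$ | $\kappa^{3/4}$ |
| $\sqrt{L^2-\mu^2}$ (no restriction) | $\kappa^{-1}$ | $\kappa$ |

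By Lemma (2.1), the last row covers every strongly monotone Lipschitz operator. It shows that the bound of Nesterov and Scrimali [4] is optimal apart from its additional logarithmic factors, and that those factors can be removed.

## 6. CONCLUSION

For strongly monotone Lipschitz QVIs satisfying (2.2), the asymmetry of the operator determines both how fast the feasible set may move and how much acceleration is possible. Throughout the sharp range $\lambda<\lambda_*$, the inertial method needs $O(\Gamma\log(1/\varepsilon))$ evaluations and explicit projections. For $L\ge2\mu$ in infinite dimension, this order is optimal among deterministic methods, and implicit projections cannot lower it.

The absolute constants have not been optimized, and the method requires $\mu$, $L$ and $\omega$. The lower bound concerns the whole class $\mathcal M(\mu,L,\omega)$. It does not address randomized methods or structured subclasses such as saddle problems.
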